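# The trade-off between precision and evaluations in deterministic derivative-free nonsmooth convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a 1-Lipschitz convex function over the unit ball of $\mathbb R^n$ from function values carrying a worst-case error of at most $2^{-b}$. For large $n$, accuracy $\epsilon\le 1/10$ and $b\ge C\log^2(n/\epsilon)$, we prove that the deterministic evaluation complexity is $(n+n^2/b)\min\{n,\epsilon^{-2}\}$, up to powers of $\log(n/\epsilon)$. The lower bound holds for every $b\ge1$. With polylogarithmically many correct bits, accuracy $n^{-1/2}$ therefore costs about $n^3$ evaluations, although about $n^2$ suffice with exact values or with randomization. The upper bound comes from a cyclic block coordinate method that computes approximate subgradients of nonseparable functions. We also apply this method to composite problems whose smooth term has a Lipschitz–Hölder gradient.

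**Keywords:** derivative-free optimization; worst-case evaluation complexity; inexact function values; block coordinate methods; lower bounds.

**AMS Subject Classification:** 90C56; 90C25; 90C60; 65K05; 68Q17.

## 1 Introduction

This paper concerns the problem

$$\text{Minimize } h(x)\ \text{ subject to }\ x\in\mathbb B, \tag{1.1}$$

where $\mathbb B$ is the Euclidean unit ball and $h:\mathbb R^n\to\mathbb R$ is convex and 1-Lipschitz. Neither smoothness nor separability is assumed. The only access to $h$ is through a function $\tilde h$ satisfying

$$|\tilde h(x)-h(x)|\le 2^{-b}\quad\text{for all }x. \tag{1.2}$$

The error is otherwise arbitrary. We call the positive integer $b$ the number of correct bits.

In [2], Amaral proposed a deterministic cyclic block method with finite differences for minimizing $f+h$, where $f$ has a Lipschitz–Hölder gradient and $h$ is convex and nonseparable. Such methods face an obstacle: partial subgradients need not assemble into a subgradient. For $f(x)=\|x\|^2/2$ and $h(x)=\max\{x_1,x_2\}$ on $\mathbb R^2$, both coordinate subproblems at the origin return the zero step, even with the exact gradient of $f$. However, $d(0,\nabla f(0)+\partial h(0))=1/\sqrt2$. Thus the passage from block stationarity to stationarity in [2, Remark 3] needs a further hypothesis. We ask what it costs a deterministic method to overcome this obstacle using inexact function values.

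In [12], Protasov gave a deterministic method for (1.1) that uses $\mathcal O(n^2\log n\log(1/\epsilon))$ exact values. In [5], Kerger proved a lower bound of order $n^2/\log n$ at an accuracy of order $n^{-1/2}$. In [16], a lower bound of $n\min\{n,\epsilon^{-2}\}$, up to a logarithm, was obtained for randomized methods with exact values.

In [7], Lee, Sidford and Vempala showed that finite differences at a random point give an approximate subgradient even when the values have inverse-polynomial error. Randomized methods therefore attain the complexity $n\min\{n,\epsilon^{-2}\}$, up to logarithms, with $\mathcal O(\log(n/\epsilon))$ bits. The largest error that randomized polynomial methods can tolerate was studied in [3, 13]. The deterministic pyramid construction of [9] also tolerates errors, but its analysis in [1] involves a high power of $n$.

Here we determine the deterministic complexity. For large $n$, $\epsilon\le1/10$ and $b\ge C\log^2(n/\epsilon)$, it equals

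$$\mathcal C(n,\epsilon,b):=\Big(n+\frac{n^2}{b}\Big)\min\{n,\epsilon^{-2}\} \tag{1.3}$$

up to powers of $\log(n/\epsilon)$ (Theorems 2 and 4). The lower bound holds for all $b\ge1$ and allows unlimited computation in exact arithmetic. For $b\le n$ it exceeds the exact-value bounds of [5, 16] by a factor of about $n/b$.

Two consequences follow. First, a deterministic method can match Protasov's count only if the values have nearly $n$ correct bits. Second, the nearly quadratic reduction from optimization to membership in [7] cannot be derandomized at inverse-polynomial precision (Remark 2). To our knowledge, neither was previously known.

Section 2 collects notation and three geometric lemmas. Section 3 describes the block method. Section 4 bounds its complexity and applies it to composite problems. Section 5 constructs the worst-case examples that give the lower bound, and Section 6 concludes.

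## 2 Notation and auxiliary results

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B(x,r)$ for a closed ball, $d(x,S)$ for the distance to a set, and $P_Y$ for the orthogonal projection onto a subspace $Y$. As in [2], the identity is split into column blocks $[U_1,\dots,U_q]$ with $U_i\in\mathbb R^{n\times n_i}$. We take $1\le n_i\le\lceil n/q\rceil$. Throughout, $0<\epsilon\le1/10$ and $\ell=\log(n/\epsilon)$. Constants are absolute unless stated otherwise.

A deterministic algorithm chooses each query in $\mathbb B$, and finally an output $\hat x\in\mathbb B$, as an arbitrary function of the previous answers. Let $\mathcal N(n,\epsilon,b)$ be the least number of queries with which such an algorithm guarantees $h(\hat x)\le\min_{\mathbb B}h+\epsilon$ for all $h$ and $\tilde h$ as in (1.1)–(1.2).

Let $\gamma$ be the Gaussian measure $N(0,I/n)$, and let $\gamma_Y$ be its projection onto $Y$. We use the following standard facts.

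* **(F1)** Marginals of log-concave functions are log-concave [11].
* **(F2)** If $W\sim\gamma_Y$ and $S\subset Y$ is closed, then $\gamma_Y(S)\Pr[d(W,S)>t]\le e^{-nt^2/4}$ [8].
* **(F3)** If $W\sim\gamma_Y$, then $\Pr[\,|\|W\|-\mathbb E\|W\||>t\,]\le2e^{-nt^2/2}$ [6].
* **(F4)** If $w$ is uniform on the unit sphere of $Y$, then $\mathbb E e^{\langle g,w\rangle}\le e^{\|g\|^2/(2\dim Y)}$. This follows by comparing even moments with Gaussian ones.

For a closed convex set $Q$, define the halfspace depth [14] and its level sets by

$$\operatorname{dep}_Q(p)=\inf\{\gamma(Q\cap H): H\ni p\text{ a closed halfspace}\},\qquad Z_\theta(Q)=\{p:\operatorname{dep}_Q(p)\ge\theta\},$$

where $\theta>0$. The complement of $Z_\theta(Q)$ is the union of the open halfspaces $H$ with $\gamma(Q\cap H)<\theta$. Also $\operatorname{dep}_Q(p)\le e^{-n\|p\|^2/2}$. Hence $Z_\theta(Q)$ is compact and convex, and

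$$\operatorname{dep}_Q(p)\ge e^{-n/1000}\quad\Longrightarrow\quad\|p\|\le1/8. \tag{2.1}$$

Removing a set of measure $t$ from $Q$ lowers every depth by at most $t$.

The first lemma uses Helly's theorem, as in the classical proof of the centerpoint theorem.

**Lemma 1.** *Let $\Lambda$ be an affine subspace meeting $Z_\theta(Q)$, let $\zeta>0$, and put $a=\max\{\langle g,x\rangle:g\in Z_\theta(Q)\cap\Lambda\}$. There is a closed convex $Q'\subset Q$ such that $\gamma(Q\setminus Q')\le n\theta$ and $\langle g,x\rangle\le a+\zeta$ for all $g\in Q'\cap\Lambda$.*

*Proof.* Consider the closed convex set $S=\{g\in\Lambda:\langle g,x\rangle\ge a+\zeta\}$ together with the complements of all open halfspaces $H$ satisfying $\gamma(Q\cap H)<\theta$. This family has empty intersection, and $2n$ of its members intersect in a cube. By compactness and Helly's theorem, some $n+1$ or fewer members have empty intersection. One of them is $S$, since $Z_\theta(Q)\neq\emptyset$. Thus at most $n$ of the halfspaces $H$ cover $S$. Remove them from $Q$. □

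**Lemma 2.** *For every subspace $Y$,*

$$\gamma_Y\{y\in Y:P_{Y^\perp}p+y\in Q\}\ge\operatorname{dep}_Q(p).$$

*Proof.* The case $Y=\mathbb R^n$ is immediate. Otherwise, put $u_0=P_{Y^\perp}p$ and $\psi(u)=\gamma_Y\{y:u+y\in Q\}$ for $u\in Y^\perp$. By (F1), the set $\{\psi>\psi(u_0)\}$ is convex, and it omits $u_0$. So there is a closed halfspace $H\ni u_0$ of $Y^\perp$ on whose interior $\psi\le\psi(u_0)$. Fubini's theorem gives $\operatorname{dep}_Q(p)\le\gamma(Q\cap(H+Y))\le\psi(u_0)$. □

**Lemma 3.** *Let $n$ be sufficiently large and $\operatorname{dep}_Q(p)\ge e^{-n/1000}$. Let $Y\subset E$ be subspaces with $\dim Y^\perp\le n/256$. If $w$ is uniform on the unit sphere of $E$, then*

$$\Pr\big[d(w,Q\cap(p+Y))>1/2\big]\le e^{-c_0n},$$

*where $c_0>0$ is an absolute constant.*

*Proof.* Write $w=W/\|W\|$ with $W\sim\gamma_E$, and let $S\subset Y$ be the set in Lemma 2. By (F2), $d(P_YW,S)\le1/8$ except with probability $e^{n/1000-n/256}$.

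We have $\mathbb E\|W-P_YW\|\le1/16$ and $\mathbb E\|W\|^2\in[255/256,1]$. By (F3), except with exponentially small probability,

$$\|W-P_YW\|\le1/8,\qquad \|W-w\|\le1/8.$$

Let $y\in S$ be nearest to $P_YW$. The point $P_{Y^\perp}p+y$ lies in $Q\cap(p+Y)$. By (2.1) and the three estimates above, it is within $1/2$ of $w$. □

## 3 Cyclic block ascent with quadratic regularization

Coordinate descent can stop at a kink of a convex function. Coordinate *ascent* on the function minus a quadratic can stop only where forward and backward differences nearly agree. Algorithm 1 uses this to determine one block of the subgradient on a small ball. It then treats the next block inside that ball.

Nested scales are the idea behind lexicographic differentiation [10]. The acceptance test and its counting argument are those of direct search with sufficient decrease [15].

**Algorithm 1. Derivative-free block cyclic ascent**

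Let $x\in\mathbb R^n$, $\eta\in(0,1)$ and $A\ge2$. Initialize $z\leftarrow x$ and $r\leftarrow\eta$, and put $J=\lceil\log_A(\sqrt n/\eta)\rceil$. For $i=1,\dots,q$, set $g_{(i)}\leftarrow0\in\mathbb R^{n_i}$ and $G\leftarrow1$, and perform Steps 1–3 exactly $J$ times.

**Step 1:** Set $\sigma=4G/r$, $\lambda=r/(12A\sqrt{n_i})$ and $s=0$. Define

$$\tilde\Phi(s)=\tilde h(z+U_is)-\langle g_{(i)},s\rangle-\frac\sigma2\|s\|^2.$$

**Step 2:** Let $e$ run cyclically through $\pm e_1,\dots,\pm e_{n_i}$. Replace $s$ by $s+\lambda e$ whenever $\tilde\Phi(s+\lambda e)>\tilde\Phi(s)+\sigma\lambda^2$. Stop after $2n_i$ consecutive rejections.

**Step 3:** Set $z\leftarrow z+U_is$, $g_{(i)}\leftarrow g_{(i)}+\sigma s$, $G\leftarrow G/A$ and $r\leftarrow\sigma\lambda^2/2$.

After the last block, return $z$ and $g=\sum_iU_ig_{(i)}$.

While working on block $i$, the method maintains the property

$$\|U_i^T\xi-g_{(i)}\|\le G\qquad\text{for all }y\in\mathbb B(z,r),\ \xi\in\partial h(y). \tag{3.1}$$

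**Lemma 4.** *Suppose that (3.1) holds at Step 1 and $2^{-b}\le\sigma\lambda^2/4$. Then Step 2 makes $\mathcal O(A^2n_i^2)$ evaluations, all in $\mathbb B(z,r)$. After Step 3, property (3.1) holds again and the new ball lies in the old one.*

*Proof.* Let $\Phi$ be $\tilde\Phi$ with $h$ in place of $\tilde h$. Each accepted trial increases $\Phi$ by at least $\sigma\lambda^2/2$. For $\|s\|\le r$, convexity and (3.1) give

$$\Phi(s)-\Phi(0)\le G\|s\|-\frac\sigma2\|s\|^2\le\frac{G^2}{2\sigma}.$$

By induction, accepted points have norm at most $2G/\sigma=r/2$, and trial points have norm at most $r/2+\lambda\le r$. At most $G^2/(\sigma\lambda)^2=9A^2n_i$ trials are accepted. At most $2n_i$ trials pass between acceptances, which gives the evaluation count.

Mark the updated quantities by $+$. For each signed coordinate vector $e$, the last rejection implies $\Phi(s+\lambda e)-\Phi(s)\le\frac32\sigma\lambda^2$. Equivalently,

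$$h(z^++\lambda U_ie)-h(z^+)\le\lambda\langle g_{(i)}^+,e\rangle+2\sigma\lambda^2.$$

Let $\|y-z^+\|\le r^+=\sigma\lambda^2/2$ and $\xi\in\partial h(y)$. Since $h$ is 1-Lipschitz,

$$\lambda\langle U_i^T\xi,e\rangle\le h(y+\lambda U_ie)-h(y)\le\lambda\langle g^+_{(i)},e\rangle+3\sigma\lambda^2.$$

Hence $\|U_i^T\xi-g_{(i)}^+\|\le3\sqrt{n_i}\,\sigma\lambda=G/A$. Finally, $\|z^+-z\|\le r/2$ and

$$r^+=\frac{Gr}{72A^2n_i}\le\frac r2, \tag{3.2}$$

so the balls are nested. □

**Theorem 1.** *There is a constant $C_0$ with the following property. If $b\ge C_0qJ\log(An/\eta)$, then Algorithm 1 makes $\mathcal O(A^2Jn^2/q)$ evaluations, all in $\mathbb B(x,\eta)$. It returns $z\in\mathbb B(x,\eta)$ and $g$ such that $\|g-\xi\|\le\eta$ for every $\xi\in\partial h(z)$.*

*Proof.* At every execution of Step 1 we have $G\ge\eta/\sqrt n$. By (3.2), all radii are at least

$$\eta\Big(\frac{\eta}{72A^2n^{3/2}}\Big)^{qJ}.$$

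The hypothesis on $b$ therefore ensures $2^{-b}\le r^+/2=\sigma\lambda^2/4$ throughout. Property (3.1) holds at the start of each block because $h$ is 1-Lipschitz, so Lemma 4 applies $qJ$ times. The final $z$ belongs to all the balls. Thus $\|g-\xi\|\le\sqrt q\,A^{-J}\le\eta$. □

Increasing the number of blocks saves evaluations and requires proportionally more bits.

## 4 Convergence and complexity analysis

We now use Algorithm 1 inside two classical first-order methods [9].

**Theorem 2.** *There is a constant $C_1$ such that, if $b\ge C_1\ell^2$, then*

$$\mathcal N(n,\epsilon,b)=\mathcal O\big(\ell^4\,\mathcal C(n,\epsilon,b)\big).$$

*Proof.* Take $\eta=\epsilon/8$, $A=2$ and $q=\min\{n,\lfloor b/(C_1\ell^2)\rfloor\}$. For $C_1$ large enough, Theorem 1 applies, and one call of Algorithm 1 costs $\mathcal O(\ell^3(n+n^2/b))$ evaluations.

Let $X=(1-\eta)\mathbb B$, and let $x^*$ minimize $h$ on $X$. A call at $x^k\in X$ queries only points of $\mathbb B$. Its output $g^k$ satisfies $\|g^k\|\le2$ and

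$$h(y)\ge h(x^k)+\langle g^k,y-x^k\rangle-4\eta\qquad(y\in X). \tag{4.1}$$

First consider the projected subgradient method on $X$, started at $0$ with step size $\eta/2$. Over $N=\lceil\eta^{-2}\rceil$ steps, telescoping squared distances gives

$$\sum_k\langle g^k,x^k-x^*\rangle\le\frac1\eta+\eta N\le2\eta N.$$

By (4.1), some iterate has $h(x^k)\le h(x^*)+6\eta$.

Alternatively, start from $X$, query the centroid $x^k$ of the current set, and retain the part where $\langle g^k,y-x^k\rangle\le0$. If $g^k=0$, stop, since (4.1) gives $h(x^k)\le h(x^*)+4\eta$. Otherwise the volume is multiplied by at most $1-1/e$ [4]. Within $\mathcal O(n\ell)$ steps, some point $y$ of $(1-\eta)x^*+\eta X$ is discarded. At that step $h(x^k)\le h(y)+4\eta\le h(x^*)+6\eta$.

Run the method with the smaller bound and return the iterate of least observed value. This selection loses at most $2^{1-b}\le\eta$, and $h(x^*)\le\min_{\mathbb B}h+\eta$. □

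**Remark 1.** Inverse-polynomial precision already comes close to this bound. Fix $\rho\in(0,1]$, and take $q=1$ and $A=\max\{2,(n/\epsilon)^\rho\}$. Then $J=\mathcal O(1/\rho)$. The same proof needs only $\mathcal O(\ell/\rho)$ bits and uses $\mathcal O(\rho^{-1}(n/\epsilon)^{2\rho}n^2\min\{n\ell,\epsilon^{-2}\})$ evaluations.

For a Lipschitz convex term, the next theorem attains the iteration order of [2] with a stationarity guarantee that remains valid without separability.

**Theorem 3.** *Let $F=f+h$, where $h$ is convex and 1-Lipschitz and, for some $\beta\in(0,1]$,*

$$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|+M\|x-y\|^\beta\qquad(x,y\in\mathbb R^n).$$

*Suppose that $\Delta=F(x^0)-\inf F<\infty$, and that $f$ and $h$ can each be evaluated anywhere with error at most $2^{-b}$, where $b\ge C_2\ell^2$. A deterministic method that knows $L,M,\beta$ finds a point within distance $\epsilon$ of some $y$ satisfying*

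$$d(0,\nabla f(y)+\partial h(y))\le\epsilon.$$

*It takes $\mathcal O(1+\Delta\epsilon^{-(\beta+1)/\beta})$ iterations, each using $\mathcal O(\ell^4\mathcal C(n,\epsilon,b))$ evaluations. Here $C_2$ and the implied constants depend only on $L,M,\beta$.*

*Proof.* Put $\eta=\epsilon/9$. Let $r$ be the largest number in $(0,\epsilon]$ with $Lr+Mr^\beta\le\eta$, so that $1/r=\mathcal O(\epsilon^{-1/\beta})$. At the current point $x$, take forward differences of $f$ with step $\lambda=r(4n)^{-1/(2\beta)}$. For $C_2$ large enough, the resulting vector $\varphi$ satisfies

$$\|\varphi-\nabla f(x)\|\le\sqrt n\,(L\lambda+M\lambda^\beta+2^{1-b}/\lambda)\le\eta.$$

Define $\mu(u)=\langle\varphi,u\rangle+(h(x+ru)-h(x))/r$. For $u\in\mathbb B$,

$$F(x+ru)-F(x)\le r(\mu(u)+2\eta).$$

If $\|\varphi\|>2$, take $u=-\varphi/\|\varphi\|$, which gives $\mu(u)\le-1$. Otherwise $\mu/3$ is convex, 1-Lipschitz and known to $\lfloor b/2\rfloor$ bits. Theorem 2 then provides $u\in\mathbb B$ with $\mu(u)\le\min_{\mathbb B}\mu+\eta$.

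Estimate $\mu(u)$ to within $\eta$. If the estimate is at most $-4\eta$, move to $x+ru$. This decreases $F$ by at least $\eta r$, so it happens at most $\Delta/(\eta r)$ times.

Otherwise, stop and return $x$. In this case $\|\varphi\|\le2$ and $\min_{\mathbb B}\mu>-6\eta$. Since $\mu(0)=0$, a minimizer $u^*$ of $\mu+7\eta\|\cdot\|$ on $\mathbb B$ is interior. At $y=x+ru^*$ we obtain $d(0,\varphi+\partial h(y))\le7\eta$ and $\|\varphi-\nabla f(y)\|\le2\eta$. □

## 5 Worst-case examples

We now construct a hard function for each deterministic algorithm. As in [9], it is a maximum of affine pieces associated with successive orthogonal directions. As in [5], the oracle keeps convex sets of possible slopes and trims them slightly to stay consistent with its answers. The new ingredient is a hierarchy of temporary linear constraints, which finite precision allows the oracle to release.

The difficulty is as follows. Consider a set of possible slopes with a deep point $p$. Answering a query according to $p$ may fix one linear coordinate of the slope, which costs a dimension. Answering higher leaves the set almost intact, but the new answer must be supported by a slope of smaller depth. Either cost can be paid only about $n$ times. However, a higher answer can be combined with a lower intercept, and this creates slack in all earlier constraints. The construction uses that slack to recover dimensions, so that depth is spent only once per roughly $n/b$ queries.

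Let $n$ be sufficiently large, and set

$$D=b+1,\qquad t_i=2^{-i}\quad(0\le i\le D),\qquad \zeta=t_D,\qquad\theta_\nu=\tfrac12n^{-6\nu},$$

$$R=\Big\lfloor\frac n{10^5\log n}\Big\rfloor,\quad K=\Big\lfloor\frac n{1000D}\Big\rfloor,\quad T=R\max\{1,K\},\quad m=\min\Big\{R,\Big\lfloor\frac1{50\epsilon^2}\Big\rfloor\Big\}.$$

The oracle answers $mT\le n^3$ queries in $m$ phases of length $T$. At the end of phase $s$ it chooses a unit vector $w_s$. During phase $s$ we write $E=\{w_1,\dots,w_{s-1}\}^\perp$. The oracle maintains three kinds of objects.

* **Frozen pieces** are affine functions fixed in earlier phases. Initially there are none.
* The **root** has center $p=0$, generation $\nu=0$ and a closed convex set $Q$, initially $\mathbb R^n$. It persists through all phases.
* A **candidate** has its own closed convex set $Q$, a center $p\in E$, an offset $c\ge0$, a generation $\nu\ge1$ and lists $S_0,\dots,S_D$ of query indices. Its $p$, $c$ and $\nu$ never change. Each phase starts with no candidates.

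For a candidate, define the nested affine subspaces

$$\Lambda_i=\{g\in E:\langle g-p,x_j\rangle=0\text{ for all }j\in S_0\cup\dots\cup S_i\},\qquad 0\le i\le D.$$

A list $S_i$ with $i\ge1$ is *full* if it has $K$ entries. The list $S_0$ has no capacity limit.

**Algorithm 2. The answer $v_j$ to a query $x_j\in\mathbb B$**

**Step 1:** Every candidate appends $j$ to the first of $S_1,\dots,S_D$ that is not full, if there is one.

**Step 2:** Every object makes a bid. A frozen piece bids its value at $x_j$. The root bids

$$\max\{\langle g,x_j\rangle:g\in Z_{\theta_1}(Q)\cap E\}.$$

A candidate computes

$$a_i=\max\{\langle g,x_j\rangle:g\in Z_{\theta_{\nu+1}}(Q)\cap\Lambda_i\},\qquad0\le i\le D,$$

and bids

$$\max\Big\{\langle p,x_j\rangle,\ \max_{1\le i\le D}(a_i-t_i)\Big\}-c.$$

Let $v_j$ be the largest bid, and select one winner.

**Step 3:** Proceed according to the winner.

(a) If it is a frozen piece, do nothing.

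(b) If it is the root, create a candidate of generation 1. Give it a copy of the root's $Q$, a center attaining the root's bid, offset $0$, the list $S_0=\{j\}$, and all other lists empty. This candidate *owns* query $j$.

(c) If it is a candidate with $v_j=\langle p,x_j\rangle-c$, that candidate owns query $j$.

(d) Otherwise the winner is a candidate with $v_j=a_i-t_i-c$ for some $i\ge1$. Create a child of generation $\nu+1$. Give it a copy of $Q$, a center $p'$ attaining $a_i$, the offset $c'=c+t_i$, and the lists

$$S_0'=S_0\cup\{j\},\qquad S_k'=S_k\ \ (1\le k<i),\qquad S_i'=\emptyset,\qquad S_{i+1}'=S_i\ \ (\text{if }i<D).$$

Its remaining lists are empty. The child owns query $j$, and the parent remains a candidate.

**Step 4:** The root and all candidates that existed before this query trim their sets by Lemma 1, with $x=x_j$ and $\theta=\theta_{\nu+1}$. The root uses $\Lambda=E$. A candidate applies the lemma to its current $Q$ for each distinct $\Lambda_i$ and intersects the resulting sets.

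In cases (b)–(d), the owner satisfies

$$\langle p,x_j\rangle-c=v_j. \tag{5.1}$$

**Lemma 5.** *The root and every candidate always satisfy $\operatorname{dep}_Q(p)\ge\theta_\nu/2$. Consequently, all bids are well defined and $v_j\ge0$.*

*Proof.* At creation, the depth of the center is at least $\theta_\nu$. A nested family has at most $n+1$ distinct affine subspaces. All subsequent trimmings therefore remove measure at most

$$n^3\cdot(n+1)\cdot n\theta_{\nu+1}\le\theta_\nu/2.$$

In particular $p\in Z_{\theta_{\nu+1}}(Q)$, so each maximum in Step 2 is over a nonempty compact set. The root's set contains $0$, so its bid is nonnegative. □

**Lemma 6.** *Every candidate has $|S_0|=\nu\le2R+1$.*

*Proof.* The equality follows from Step 3. If $K=0$, then $\nu\le T=R$.

Let $K\ge1$. Follow a line of descent through the phase, starting with a candidate of generation 1 and passing to each descendant when it is created. Let $k$ be the index of the first non-full list among $S_1,\dots,S_D$, with $k=D+1$ if all are full. Initially $k=1$.

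By induction, all lists after $S_k$ are empty, except that $S_{k+1}$ may be full. Moreover, whenever $k$ changes, the new $S_k$ is empty or $k=D+1$. Thus each increase of $k$ is by at most 2 and requires $K$ queries since its previous change. The total increase during the phase is at most $2T/K=2R$.

Now suppose that a child is created, and take $k$ just before that query. For $i\ge k$, Step 1 forces $a_i=\langle p,x_j\rangle$. The index $i$ in case (d) is therefore less than $k$. It is also the index of the child's first non-full list. So passing to a child decreases $k$ by at least 1. Since $k\ge1$, this happens at most $2R$ times. □

For large $n$, Lemma 6 gives

$$\theta_{\nu+1}\ge\tfrac12n^{-12R-12}\ge e^{-n/1000}. \tag{5.2}$$

**Lemma 7.** *After each execution of Algorithm 2, the following hold for every query $x_j$ answered so far, including those of earlier phases. For the root,*

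$$\langle g,x_j\rangle\le v_j+\zeta\qquad(g\in Q\cap E).$$

*For every candidate and $0\le i\le D$,*

$$\langle g,x_j\rangle-c\le v_j+t_i+\zeta\qquad(g\in Q\cap\Lambda_i). \tag{5.3}$$

*Proof.* We use induction on the number of queries. For an existing object, the sets $Q$, $E$ and $\Lambda_i$ only shrink, so the earlier inequalities persist.

Consider the new query. For the root, the claim follows from Step 4. For an existing candidate, Step 4 gives $\langle g,x_j\rangle\le a_i+\zeta$ on $Q\cap\Lambda_i$. It remains to check that $a_i-t_i-c\le v_j$. For $i\ge1$ this follows from the definition of the bid. For $i=0$, (2.1) and (5.2) give $a_0-t_0\le\frac18-1<\langle p,x_j\rangle$, which suffices.

A newly created candidate has the new query in $S_0$. By (5.1), it satisfies (5.3) for that query. For earlier queries, a child of the root inherits the root's inequality.

Finally, consider earlier queries and a child created in case (d) with index $i$. Since $p'\in\Lambda_i$, its affine subspaces satisfy

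$$\Lambda_k'\subset\Lambda_k\quad(k<i),\qquad\Lambda_i'\subset\Lambda_{i-1},\qquad\Lambda_k'\subset\Lambda_i\quad(k>i).$$

Its offset is larger by $t_i$. In the three cases, the parent's inequalities give (5.3) with the respective tolerances

$$t_k-t_i,\qquad t_{i-1}-t_i=t_i,\qquad t_i-t_i=0.$$

Each is at most the required tolerance. □

It remains to describe the end of phase $s$. For every query $j$ of this phase that has an owner, use the owner's current lists to define

$$Y_j=\{y\in E:\ y\perp x_j,\ \ y\perp x_k\text{ for all }k\in S_0\cup\dots\cup S_D\}.$$

We choose a unit vector $w_s\in E$ and slopes

$$g_j\in Q\cap(p+Y_j),\qquad\|g_j-w_s\|\le1/2, \tag{5.4}$$

where $Q$, $p$ and $c$ belong to the owner of $j$. We then freeze the pieces $x\mapsto\langle g_j,x\rangle-c$ and discard all candidates.

**Lemma 8.** *These choices can be made in every phase so that, at the end, each frozen slope $g$ satisfies*

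$$\Big\langle g,\sum_{s=1}^mw_s\Big\rangle\ge\frac14.$$

*Proof.* By Lemma 6,

$$\dim Y_j^\perp\le m+(2R+1)+KD+1\le n/256.$$

Take $w_s$ uniform on the unit sphere of $E$. By Lemmas 3 and 5 and (5.2), slopes satisfying (5.4) exist for all the relevant $j$, except with probability $n^3e^{-c_0n}$.

We must also control the effect of $w_s$ on slopes frozen earlier. Put $\tau=20\log n$, let $s(g)$ be the phase in which $g$ was frozen, and define

$$\Psi=\sum_{g\text{ frozen}}\exp\Big(-\tau\sum_{s'>s(g)}\langle g,w_{s'}\rangle\Big).$$

The inner sum runs over the directions chosen so far. Frozen slopes have norm at most $3/2$, and $\dim E\ge0.9n$. By (F4), including $w_s$ multiplies $\Psi$ by at most $e^{2\tau^2/n}$ in expectation. By Markov's inequality, the factor is at most $e^{3\tau^2/n}$ with probability at least $1-e^{-\tau^2/n}\ge1/n$.

For large $n$, some $w_s$ meets both requirements, and we fix it. Each newly frozen piece then adds 1 to $\Psi$. After the last phase,

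$$\Psi\le n^3e^{3m\tau^2/n}\le n^4.$$

Hence every frozen slope has $\sum_{s>s(g)}\langle g,w_s\rangle\ge-1/5$. By (5.4), it is orthogonal to $w_s$ for $s<s(g)$, and $\langle g,w_{s(g)}\rangle\ge1/2$. The total is at least $3/10$. □

**Theorem 4.** *There are absolute constants $c_1>0$ and $n_0$ such that, for all $n\ge n_0$, $0<\epsilon\le1/10$ and $b\ge1$,*

$$\mathcal N(n,\epsilon,b)\ge\frac{c_1}{\log n}\Big(n+\frac{n^2}b\Big)\min\Big\{\frac n{\log n},\frac1{\epsilon^2}\Big\}\ge\frac{c_1\,\mathcal C(n,\epsilon,b)}{\log^2n}.$$

*Proof.* By the definitions of $m$ and $T$, it suffices to defeat any deterministic algorithm making fewer than $mT$ queries. We may assume that it never repeats a query. Answer its query $x_j$ with $\frac23v_j$. When it stops, submit its output $\hat x$ to Algorithm 2 as a further query, and complete the $m$ phases with arbitrary points of $\mathbb B$. Define

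$$h(x)=\frac23\max_{\text{frozen pieces}}\big(\langle g,x\rangle-c\big).$$

This function is convex and 1-Lipschitz.

For each $j$, some frozen piece equals $v_j$ at $x_j$. This follows from case (a), or from (5.1) and (5.4). No piece exceeds $v_j+2t_D$ at $x_j$. Indeed, pieces frozen before that query took part in the bidding, and pieces frozen afterwards satisfy (5.3) with $i=D$. Therefore

$$\tfrac23v_j\le h(x_j)\le\tfrac23v_j+2^{-b}.$$

Let $\tilde h$ equal the given answers at the algorithm's queries, and equal $h$ elsewhere. Then (1.2) holds. The algorithm run on this fixed $\tilde h$ produces the same queries and the same output.

Since all $v_j\ge0$, we have $h(\hat x)\ge0$. On the other hand, $w_1,\dots,w_m$ are orthonormal, so $x^*=-m^{-1/2}\sum_sw_s$ belongs to $\mathbb B$. All offsets are nonnegative, and Lemma 8 gives

$$h(x^*)\le-\frac1{6\sqrt m}<-\epsilon.$$

Thus $\hat x$ is not an $\epsilon$-solution. □

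**Remark 2.** A weak membership oracle of precision $2^{-b}$ for a convex body may answer arbitrarily within distance $2^{-b}$ of the boundary. For the functions constructed above, $-1\le h(0)\le0$. Hence the body

$$\{(x,t):x\in\mathbb B,\ h(x)\le t\le3\}$$

lies between the balls of radii 1 and 5 centered at $(0,2)$. One value of $\tilde h$ simulates one weak membership query. By Theorem 4, finding a point of this body that minimizes $t$ to within $n^{-1/2}$ requires $\Omega(n^3/(b\log^2n))$ queries for deterministic algorithms. The randomized method of [7] needs only $n^2$ queries, up to logarithms, with $b=\mathcal O(\log n)$.

## 6 Conclusions

For large $n$, $\epsilon\le1/10$ and $b\ge C_1\log^2(n/\epsilon)$, Theorems 2 and 4 determine the deterministic evaluation complexity of (1.1) under worst-case errors, up to logarithmic factors. Relative to randomized methods, determinism costs a factor $1+n/b$. A cyclic block method attains this bound when the number of blocks is matched to the available precision.

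These results count evaluations only, and the centroid computations in Theorem 2 are not claimed to be efficient. The exact logarithmic factors remain open, as does the optimal dependence on $\epsilon$ for the nonconvex composite problem of Theorem 3.
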